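\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[T1]{fontenc}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{pf}[1][Proof]{\par\noindent\textit{#1:} }{\hfill$\blacksquare$\par}
\newcommand{\stage}[1]{\par\smallskip\noindent\textit{#1:} }

\newcommand{\F}{\mathbb{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rp}{R_{\mathrm p}}
\newcommand{\Rs}{R_{\mathrm s}}
\newcommand{\conn}{\leftrightarrow}

\begin{document}
\title{Positive-Rate Zero-Error Key-Cast over Acyclic Networks:
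A Strong-Secrecy Characterization and PSPACE-Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In secure multiple key-cast, the sources of a noiseless acyclic network generate independent randomness, and each of several terminal sets must agree, with zero error, on a key that is hidden from a coalition of eavesdropping nodes. We ask when this is possible at any positive rate.
Under strong secrecy (vanishing leakage), we give a necessary and sufficient condition for every network and every collection of coalitions. The condition is that two designated vertices are disconnected in certain graphs on the binary labelings of the sources. When it fails, every code reveals some key in full.
If no coalition has more than two non-source nodes, the condition reduces to a parity test, and binary linear codes give perfect secrecy.
In contrast, for every fixed $\ell\ge3$, deciding whether a positive strongly secure rate exists against any $\ell$ nodes is PSPACE-complete, even for one key and four terminals. For such $\ell$ there are also networks with positive perfectly secure rate on which every linear code over a finite field fails.
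Under perfect secrecy, we show that the decision problem is PSPACE-hard when $\ell$ is part of the input.
\end{abstract}

\section{Introduction}
A secret key differs from a secret message in that nobody has to choose it. It may be any function of the randomness in a network, and no node need know it before it reaches the terminals. Key-cast~\cite{LE22,LE23} is the network coding problem that exploits this freedom. With several sources, it can keep a key from every small coalition of non-terminal nodes, including the sources that helped to generate it.

Sayyari and Langberg~\cite{SL26} study key-cast against $\ell$ colluding nodes. Their multi-source schemes assume that every terminal is $d$-vertex connected from every source, for some $d>\ell$. Each source then delivers a key of its own, and the terminals combine these keys. The assumption is sufficient but not necessary: \cite[Fig.~1]{SL26} shows a network that supports key-cast although secure multicast is impossible. This leaves open a question that comes before any question of rate. \emph{Which networks support secure key-cast at all?}

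We study this question for acyclic networks with zero-error decoding, as in~\cite{SL26}. We consider both the perfect secrecy of~\cite{SL26} and strong secrecy, in which the total leakage tends to zero. Section~\ref{sec:model} gives the model and associates a \emph{flip graph} with each terminal set and coalition. Section~\ref{sec:lemmas} contains preliminary lemmas. Our results are as follows.

\begin{itemize}
\item In Section~\ref{sec:general} we show that a positive strongly secure rate exists if and only if the all-zero and all-one labelings are disconnected in every flip graph (Theorem~\ref{T:char}). The coalitions and the numbers of sources and terminal sets are arbitrary.
\item In Section~\ref{sec:two} we treat coalitions with at most two non-source nodes. Here the condition amounts to solving linear equations over $\F_2$, and it also characterizes perfect secrecy (Theorem~\ref{T:two}).
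\item In Section~\ref{sec:three} we show that two is the exact boundary. For each fixed $\ell\ge3$, positivity of the strongly secure rate is PSPACE-complete (Theorem~\ref{T:three}), and linear codes over finite fields can fail where perfect secrecy is achievable (Corollary~\ref{C:lin}).
\item In Section~\ref{sec:perfect} we show that positivity of the perfectly secure rate is PSPACE-hard when $\ell$ is part of the input (Theorem~\ref{T:perfect}). The proof turns any false quantified Boolean formula into a perfectly secure nonlinear code.
\end{itemize}

Thus, unless $\mathrm{NP}=\mathrm{PSPACE}$, no condition with short, efficiently checkable witnesses, such as disjoint paths or small cuts, characterizes general multi-source key-cast under either notion of secrecy. We do not determine whether the two notions agree on positivity beyond two nodes.

\subsection{Relation to prior works}
\paragraph{Positive-rate characterizations}
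The closest work is that of Langberg and Effros~\cite{LE24}. Motivated by key-cast, they characterize positive-rate secure multicast when the eavesdropper holds a single node. For one sender, one receiver and general coalitions, Renault, Renou and Tomala~\cite{RRT14} characterize secret transmission in directed networks by means of undirected paths that avoid the coalition. The hidden classes of Section~\ref{sec:two} are a multi-terminal form of their idea. Both works deliver a message that starts at one node. The phenomena found here come from keys that mix several sources and that different terminals compute in different ways. The schemes of~\cite{LE23,SL26}, and their extension to active adversaries~\cite{SL26b}, give explicit rates under sufficient connectivity conditions. Our conditions are exact, but the rates we obtain may be very small.

\paragraph{Hardness of secure network coding}
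Single-source multicast against a bounded number of wiretapped unit-capacity edges is solved by linear codes~\cite{CY02}. In more general settings, computing the secure capacity is NP-hard~\cite{CHK13}, or as hard as multiple-unicast network coding~\cite{HHLK18}, and the latter hardness carries over to key-cast~\cite{LE22}. These results concern the value of the capacity, as does the insufficiency of linear codes shown in~\cite{DFZ05}. Ours concern only whether it is zero, so they hold however large the edge capacities are.

\paragraph{Techniques}
Our converse builds on the cut-and-paste property of communication protocols~\cite{Yao79}. Taking a connected component as a common key goes back to G\'acs and K\"orner~\cite{GK73}, and we finish with standard privacy amplification~\cite{BBR88}. The reductions start from satisfiability reconfiguration~\cite{GKMP09} and from quantified Boolean formulas~\cite{SM73}.

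\section{System Model}\label{sec:model}
\paragraph{Notation}
Entropies are in bits. The indicator vector of a set $C$ is $\one_C$, and $e_s=\one_{\{s\}}$. Paths in a network are directed, and every node is an ancestor of itself.

Following~\cite{SL26}, an instance $\cI=(\mathcal V,\mathcal E,\cB,\cS,\cT)$ consists of a directed acyclic graph $(\mathcal V,\mathcal E)$, a set $\cS$ of sources, disjoint terminal sets $\cT=\{\cT_i\}_{i=1}^m$, and a collection $\cB$ of node sets that the eavesdropper may observe. Sources have no incoming edges and terminals have no outgoing edges. We assume without loss of generality that $\emptyset\in\cB$. We write $\cB_\ell$ for the collection of all sets of at most $\ell$ nodes, sources included. A pair $(\cT_i,\beta)$ is \emph{admissible} if $\beta\in\cB$ and $\beta\cap\cT_i=\emptyset$.

\paragraph{Key-Codes}
The view $X_s$ of a source is its randomness, which is independent across sources. The view $X_v$ of any other node is the list of messages on its incoming edges. We put $X_\beta=(X_v:v\in\beta)$. In a code of blocklength $n$, each edge carries $n$ bits that are a function of the view of its tail. The code has keys $K_1,\dots,K_m$ with
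\[
H(K_i\mid X_t)=0\qquad\text{for all } t\in\cT_i ,
\]
and its rate is $\min_i H(K_i)/n$. Whether a positive rate is achievable does not depend on the edge alphabet or on the (positive) edge capacities. To give an internal node randomness, one attaches to it a new source that is observed whenever the node is.

\paragraph{Secrecy}
The \emph{leakage} of a code is the maximum of $I(K_i;X_\beta)$ over admissible pairs. The \emph{perfectly secure capacity} $\Rp(\cI)$ is the supremum of the rates of codes with zero leakage. The \emph{strongly secure capacity} $\Rs(\cI)$ is the supremum of all $R$ for which there are codes of rate at least $R$ with blocklength tending to infinity and leakage tending to zero. Repeating a code shows that $\Rp\le\Rs$.

\smallskip
Fix an admissible pair $(T,\beta)$ and let $S=\cS\setminus\beta$. For a node $u$, let
\[
P(u)=\{s\in S:\ \text{some path from $s$ to $u$ avoids }\beta\}.
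\]
Thus $P(s)=\{s\}$ for $s\in S$, and $P(u)=\emptyset$ for $u\in\beta$. For any other node, $P(u)$ is the union of the sets of its parents. A \emph{labeling} is a vector $x\in\{0,1\}^S$.

\begin{definition}[Pure nodes and silent edges]
A node $v$ is \emph{pure} under $x$ if, for each ancestor $u$ of $v$, the labeling $x$ is constant on $P(u)$. An edge is \emph{silent} under $x$ if its head is in $\beta$ and its tail is pure.
\end{definition}

\begin{definition}[Flip graph]\label{D:flip}
Labelings $x,y$ are \emph{adjacent via} $t\in T$ if every path to $t$ from a source $s$ with $x_s\ne y_s$ contains an edge that is silent under both $x$ and $y$. The \emph{flip graph} of $(T,\beta)$ joins two labelings if they are adjacent via some $t\in T$. We write $x\conn y$ if they lie in the same component. The pair $(T,\beta)$ is \emph{blocked} if $\zero\conn\one$.
\end{definition}

To \emph{flip} a set of sources is to complement their labels. If $S=\emptyset$, then $\zero=\one$ and the pair is blocked.

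For example, take three sources and three terminals. Terminal $t_j$ hears source $j$ directly. The other two sources feed an unobserved node, which reaches $t_j$ only through an observed relay. A step in the flip graph then flips two sources with equal labels. The component of $000$ is $\{000,110,101,011\}$, so the pair is not blocked. Indeed, the sum of three source bits is a secure key.

\section{Preliminary Lemmas}\label{sec:lemmas}
In proving converses we may replace $X_s$ by the list of messages that $s$ sends, since this can only weaken the eavesdropper. Each $X_s$ then takes finitely many values with positive probability. By independence, the set of possible \emph{outcomes} $\omega=(X_s)_{s\in\cS}$ is a product set. All views and keys are functions of the outcome.

\begin{lemma}[Hybrid outcomes]\label{L:hybrid}
Fix a code and an admissible pair $(T,\beta)$, and let $K$ be the key of $T$. Let $\omega^0,\omega^1$ be outcomes with the same value of $X_\beta$. For a labeling $x$, let $\omega^x$ be the outcome that agrees with $\omega^{x_s}$ at each $s\in S$, and with both at the sources in $\beta$. If $x\conn y$, then $K(\omega^x)=K(\omega^y)$. In particular, if $(T,\beta)$ is blocked, then $K$ is a function of $X_\beta$.
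\end{lemma}

\begin{pf}
We first show, in topological order, that if $v$ is pure under $x$ and $x$ equals $c$ throughout $P(v)$, then
\begin{equation}\label{eq:pure}
X_v(\omega^x)=X_v(\omega^c).
\end{equation}
When $P(v)=\emptyset$, this is claimed for both values of $c$. For sources it is immediate. If $v\notin\beta$ is not a source, then each parent $u$ is pure and has $P(u)\subseteq P(v)$, so \eqref{eq:pure} follows by induction. If $v\in\beta$, then each parent is pure, and so it sends to $v$ the message that it sends in $\omega^0$ or the one that it sends in $\omega^1$. These two messages are equal because they are part of $X_\beta$. This proves~\eqref{eq:pure}. The last argument also shows that every edge silent under $x$ carries the same message in $\omega^x$ as in $\omega^0$.

Let $x,y$ be adjacent via $t$, and suppose that $X_t(\omega^x)\ne X_t(\omega^y)$. Walk backwards from $t$ along edges whose messages differ in these two outcomes. The walk ends at a source $s$ with $x_s\ne y_s$. None of its edges is silent under both labelings, which contradicts adjacency. Hence $t$ has the same view in $\omega^x$ and $\omega^y$, and decodes the same key.
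\end{pf}

A code is \emph{linear} over a finite field $\F$ if each source is uniform on a finite-dimensional vector space over $\F$ and all encoding functions are linear. The decoders may be arbitrary.

\begin{lemma}[Linear codes]\label{L:linear}
If $\one$ lies in the $\F$-span of the labelings adjacent to $\zero$, then in every linear code over $\F$ the key of $T$ is a function of $X_\beta$.
\end{lemma}

\begin{pf}
Let $M$ be the sum, over $t\in T$, of the kernels of the linear maps $\omega\mapsto X_t$. The key is invariant under translation by each kernel, so it is a function of the coset $K^*=\omega+M$. Every terminal of $T$ can compute $K^*$, so Lemma~\ref{L:hybrid} applies to $K^*$. In the notation of that lemma, $K^*(\omega^x)-K^*(\omega^0)=\sum_s x_sc_s$ for vectors $c_s$ that do not depend on $x$. This sum vanishes when $x$ is adjacent to $\zero$, and hence it vanishes for $x=\one$.
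\end{pf}

\begin{lemma}[One pair at a time]\label{L:sum}
Suppose that for each admissible pair $(\cT_i,\beta)$ some code gives $\cT_i$ a key $K_{i,\beta}\in\F_2^k$ with $H(K_{i,\beta}\mid X_\beta)\ge k-\epsilon$. Then there is a code with $H(K_i)\ge k-\epsilon$ for all $i$ and with leakage at most $\epsilon$. Its blocklength is the sum of the given blocklengths.
\end{lemma}

\begin{pf}
Run all the codes with independent randomness, and put $K_i=\sum_\beta K_{i,\beta}$. Fix an admissible pair $(\cT_i,\beta)$. Conditioning on the randomness of all other runs gives $H(K_i\mid X_\beta)\ge k-\epsilon$. Finally, $H(K_i)\le k$.
\end{pf}

The next lemma passes from one coalition to all coalitions of a given size. Consider a network with one terminal set $T$, and a set $\beta$ of at most $\ell$ nodes that contains no source or terminal. Its \emph{$\ell$-replication} $\cI'$ has $\ell+1$ copies of each node outside $T\cup\beta$ and one copy of each node in $T\cup\beta$. For each edge $(u,v)$, it has an edge from every copy of $u$ to every copy of $v$. Copies of sources are sources, and the collection of coalitions is $\cB_\ell$.

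\begin{lemma}[Replication]\label{L:rep}
(a) Giving all copies of $s$ the label $x_s$ maps adjacent labelings of $(T,\beta)$ to adjacent labelings of $(T,\beta)$ in $\cI'$. In particular, a blocked pair remains blocked.

(b) For every code on the original network and every admissible pair $(T,\beta')$ of $\cI'$, there is a code on $\cI'$ with the same key and blocklength in which $X_{\beta'}$ is a function of the original $X_\beta$.
\end{lemma}

\begin{pf}
(a) Paths of $\cI'$ project to paths of the original network, and paths that avoid $\beta$ project to paths that avoid $\beta$. Hence copies of pure nodes are pure, copies of silent edges are silent, and adjacency is preserved.

(b) Choose a copy outside $\beta'$ of each replicated node. Run the code on these copies together with $T\cup\beta$. The remaining sources use no randomness, and the remaining edges carry constants.
\end{pf}

\section{Arbitrary Eavesdropping Sets}\label{sec:general}
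Lemma~\ref{L:hybrid} shows that a blocked pair rules out secrecy. Under strong secrecy there is no other obstruction.

\begin{theorem}[Characterization under strong secrecy]\label{T:char}
Let $\cI$ be any instance.
\begin{enumerate}
\item If some admissible pair $(\cT_i,\beta)$ is blocked, then every code has $H(K_i\mid X_\beta)=0$. Hence $\Rp(\cI)=\Rs(\cI)=0$.
\item Otherwise $\Rs(\cI)>0$, and a positive rate is achievable with leakage exponentially small in the blocklength.
\end{enumerate}
\end{theorem}

\begin{pf}
Part 1 is Lemma~\ref{L:hybrid}. For part 2, fix an admissible pair $(T,\beta)$, which is not blocked.

\stage{Encoding}
Each $s\in S$ draws a uniform bit $x_s$. Sources in $\beta$ draw nothing. Every node forwards its entire view on every outgoing edge, with one exception: a node whose view does not contain both a source bit $0$ and a source bit $1$ sends a special blank symbol on its edges into $\beta$.

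We claim that the set of source-bit values in the view of $v$ is $\{x_s:s\in P(v)\}$ if $v$ is pure, and is $\{0,1\}$ otherwise. This holds for sources, and we continue in topological order. If some parent of $v$ is not pure, then $v$ is not pure and receives both values. Suppose that all parents are pure. If $v\in\beta$, then $v$ is pure and receives only blanks. If $v\notin\beta$, then $v$ receives exactly the values $\{x_s:s\in P(v)\}$, and it is pure unless both values occur. This proves the claim. It follows that the blank is sent on exactly the silent edges.

\stage{Decoding}
Suppose that $t\in T$ has the same view under $x$ and $y$. Consider a path from $s\in S$ to $t$ with no edge that is silent under both. Its last edge carries the same message in both cases, so it is silent in neither. Its tail therefore has the same view in both cases. Continuing backwards gives $x_s=y_s$. Thus $x$ and $y$ are adjacent via $t$.

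Every terminal can therefore determine the component of $x$ in the flip graph. Let $Y=1$ if $x\conn\one$, and $Y=0$ otherwise. Since the pair is not blocked, $Y=0$ when $x=\zero$.

Let $\mu=2^{1-|S|}$. Repeat the scheme independently $N=4k/\mu$ times, obtaining $Y^N\in\F_2^N$. The key is $K=GY^N$, for a matrix $G\in\F_2^{k\times N}$ chosen below.

\stage{Security Proof}
Under both $\zero$ and $\one$, all nodes are pure and $\beta$ sees only blanks. Let $E$ be the set of repetitions in which the labeling is $\zero$ or $\one$. Let $Z$ consist of $E$ and the labelings of all repetitions outside $E$. Then $X_\beta$ is a function of $Z$. Given $Z$, the bits $Y_j$ with $j\in E$ are independent and uniform, and the others are fixed. So $K$ is uniform given $Z$ whenever the columns of $G$ indexed by $E$ have rank $k$.

The size of $E$ is binomial with mean $4k$, so $\Pr(|E|<2k)\le e^{-k/2}$ by the Chernoff bound. If $|E|\ge2k$ and $G$ is uniformly random, the rank condition fails with probability at most $2^k2^{-2k}$. Hence for some fixed $G$ it fails with probability at most $2e^{-k/2}$, and then
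\begin{equation}\label{eq:pa}
H(K\mid X_\beta)\ge k-2ke^{-k/2}.
\end{equation}

\stage{Key-Rate}
The blocklength is $k$ times a constant that depends only on the instance. Applying Lemma~\ref{L:sum} to all admissible pairs completes the proof.
\end{pf}

\begin{remark}\label{R:pspace}
Adjacency in a flip graph can be tested in polynomial time, and a labeling has polynomial length. By Savitch's theorem~\cite{Sav70}, one can test in polynomial space whether a pair is blocked. Enumerating the admissible pairs shows that deciding $\Rs(\cI)>0$ is in PSPACE, whether $\cB$ is listed or is given as $\cB_\ell$.
\end{remark}

\section{At Most Two Eavesdropping Non-Source Nodes}\label{sec:two}
Fix an admissible pair $(T,\beta)$. For a set $W$ of nodes, let $\pi(W)$ be the finest partition of $S$ such that $P(u)$ lies within one class whenever $u$ is an ancestor of a node of $W$. A class of $\pi(\{t\})$ is \emph{hidden from $t$} if it is disjoint from $P(t)$. Let $\cH$ be the family of all classes hidden from some $t\in T$.

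\begin{definition}[Parity condition]
The pair $(T,\beta)$ satisfies the \emph{parity condition} if some set $O\subseteq S$ of odd size meets every member of $\cH$ in an even number of sources.
\end{definition}

\begin{theorem}[Two non-source nodes]\label{T:two}
Suppose that $|\beta\setminus\cS|\le2$ for all $\beta\in\cB$. Then the following are equivalent:
\begin{enumerate}
\item every admissible pair satisfies the parity condition;
\item a binary linear code has positive rate and zero leakage;
\item $\Rp(\cI)>0$;
\item $\Rs(\cI)>0$.
\end{enumerate}
They can be decided in polynomial time if $\cB$ is listed or equals $\cB_1$ or $\cB_2$.
\end{theorem}

\begin{pf}
The parity condition is a linear system over $\F_2$ that can be written down in polynomial time. Clearly $2\Rightarrow3\Rightarrow4$. We prove $1\Rightarrow2$ and then $4\Rightarrow1$.

\stage{Encoding}
By Lemma~\ref{L:sum}, whose construction preserves linearity, it suffices to treat one pair. Each $s\in S$ draws a uniform bit $x_s$. On every outgoing edge, node $v$ sends all sums $x_s+x_{s'}$ with $s,s'$ in a common class of $\pi(\{v\})$. On edges whose head is outside $\beta$, it also sends $(x_s:s\in P(v))$. By induction in topological order, $v$ can compute all of these values.

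\stage{Decoding}
The key is $K=\sum_{s\in O}x_s$. Terminal $t$ knows every bit in the class that contains $P(t)$, if $P(t)\neq\emptyset$. For every other class $C$, the set $O\cap C$ has even size, so $t$ obtains its sum from pairwise sums.

\stage{Security Proof}
Nodes of $\beta$ receive only pairwise sums. Complementing all bits preserves $X_\beta$ and changes $K$. Hence $K$ is uniform given $X_\beta$.

\stage{Converse}
Suppose that $(T,\beta)$ fails the parity condition. We show that it is blocked. Let $I_t$ be the set of ancestors of $t$ in $\beta\setminus\cS$. An ancestor $u$ of $t$ is either an ancestor of a node of $I_t$ or satisfies $P(u)\subseteq P(t)$. So a class $C$ hidden from $t$ is a class of $\pi(I_t)$. Every path from $C$ to $t$ enters $\beta$. If $(u,v)$ is its first edge into $\beta$, then $v\in I_t$ and $P(u)\subseteq C$. There are three kinds of hidden class.

\emph{Kind 0: $I_t=\emptyset$.} Then $C$ is a single source with no path to $t$. We call this source \emph{free}. It can be flipped at any time.

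\emph{Kind 1: $|I_t|=1$.} By acyclicity, $u$ has no ancestor in $\beta\setminus\cS$. So each ancestor $u'$ of $u$ has $P(u')\subseteq P(u)\subseteq C$. Hence $C$ can be flipped whenever the labeling is constant on $C$.

\emph{Kind 2: $|I_t|=2$.} Then $C$ is a class of $\pi(\beta)$. It can be flipped whenever the labeling is constant on every class of $\pi(\beta)$, since all edges into $\beta$ are then silent before and after the flip.

Starting from $\zero$, flip each class of kind 2 once. Let $S'$ be the set of sources that are neither free nor in a class of kind 2. These are still labeled $0$.

Since the parity condition fails, linear duality gives a subfamily $\cH'\subseteq\cH$ with $\sum_{C\in\cH'}\one_C=\one$ over $\F_2$. The members of $\cH'$ that meet $S'$ are of kind 1. Each of them lies within a class of $\pi(\beta)$ that is not of kind 2, so it contains only sources of $S'$ and free sources. A source lies in at most two classes of kind 1, one for each node of $\beta\setminus\cS$. Each source of $S'$ lies in an odd number of members of $\cH'$, and therefore in exactly one.

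Flip these members one at a time, setting the free sources to $0$ before each flip. Finally set the free sources to $1$. We have reached $\one$, so $\Rs(\cI)=0$ by Theorem~\ref{T:char}.
\end{pf}

\section{Three Eavesdropping Nodes}\label{sec:three}
Let $\cH_1,\cH_2,\cH_3$ be three families of sets of sources, each consisting of pairwise disjoint sets. Their \emph{three-relay network} has $\beta=\{\rho_1,\rho_2,\rho_3\}$ and terminals $t_1,t_2,t_3$. Each $C\in\cH_k$ has a helper node whose parents are the sources in $C$ and whose only child is $\rho_k$. The parents of $t_k$ are $\rho_k$ and all sources that lie in no member of $\cH_k$.

The edge out of the helper of $C$ is silent exactly when the labeling is constant on $C$. So a step via $t_k$ consists precisely of flipping some members of $\cH_k$ on which the labeling is constant.

\begin{theorem}[Fixed $\ell\ge3$, strong secrecy]\label{T:three}
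For every fixed $\ell\ge3$, deciding whether $\Rs(\cI)>0$ for $\cB=\cB_\ell$ is PSPACE-complete. This holds even with a single terminal set of four terminals.
\end{theorem}

\begin{pf}
Membership is Remark~\ref{R:pspace}. For hardness we use the following PSPACE-complete problem~\cite{GKMP09}: given a 3-CNF formula $\varphi$ and two satisfying assignments, decide whether one can be turned into the other by changing one variable at a time while always satisfying $\varphi$. After negating variables, we may assume that the assignments are $\zero$ and $\gamma\in\{0,1\}^N$, with $\gamma\ne\zero$. We may also assume that no clause contains a variable twice.

We construct a pair $(T,\beta)$ with $|T|=4$ and $|\beta|=3$ that is blocked exactly when the two assignments are connected. By Theorem~\ref{T:char}, the bound~\eqref{eq:pa}, and Lemmas~\ref{L:sum} and~\ref{L:rep}, its $\ell$-replication has $\Rs>0$ exactly when they are not. This suffices, since PSPACE is closed under complement.

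\stage{Step 1 (linear forms)}
Introduce integer counters $g$, $h$, $p=(p_1,\dots,p_N)$ and $p'=(p'_1,\dots,p'_N)$. Since $\zero$ satisfies $\varphi$, each clause has a negated variable. Associate with the clause a linear form $f$ that has positive integer coefficients summing to $3$ on the negated variables, and coefficient $-1$ on each unnegated variable of the clause. On Boolean vectors, $f$ takes values in $[-2,3]$, and it equals $3$ exactly when the clause is violated.

We use the following forms, for all clauses $f$ and all indices $i,j$, with $i\neq j$ in the differences. Each form has a \emph{length} $L$ and a \emph{range} $[-\lfloor L/2\rfloor,\lceil L/2\rceil]$.
\[
\begin{array}{c|l|c|c}
\text{type}&\text{forms}&L&\text{range}\\ \hline
\mathrm A& g,\quad h&1&[0,1]\\
\mathrm B& p_i,\quad p'_i,\quad p_i-p_j,\quad p'_i-p'_j&2&[-1,1]\\
\mathrm C& f(p)-p'_j,\quad f(p')-p_j&6&[-3,3]\\
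\mathrm D& g+h,&5&[-2,3]\\
& g+h+p_i-\gamma_i(g-h),&&\\
& g+h+p'_i+\gamma_i(g-h)&&
\end{array}
\]
After terms are collected, the positive coefficients of each form sum to at most $\lceil L/2\rceil$. The absolute values of its negative coefficients sum to at most $\lfloor L/2\rfloor$.

\stage{Step 2 (the network)}
For each form create a \emph{chain} of $L$ new sources $s_1,\dots,s_L$. Put the \emph{link} $\{s_j,s_{j+1}\}$ in $\cH_1$ for odd $j$ and in $\cH_2$ for even $j$. A counter with coefficient $c>0$ in the form \emph{owns} $c$ odd positions of the chain. A counter with coefficient $c<0$ owns $|c|$ even positions. By Step 1 we can arrange that no position has two owners. For each counter, put the set of all sources that it owns in $\cH_3$.

Let $J$ be the union of the chains of type D, and let $F$ be the set of their first sources. Note that $F$ meets no member of $\cH_2$. Take the three-relay network and add two nodes. The first is a helper with parents $F$ and child $\rho_2$. The second is a terminal $t_4$ whose parents are $\rho_1$, $\rho_2$ and all sources outside $J$.

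Steps via $t_1,t_2,t_3$ are as before, since the sources in $F$ are parents of $t_2$. In a step via $t_4$, only sources of $J$ can change. If a source changes, then each link containing it is constant before and after the step, and so changes entirely. The same holds for $F$. The links and $F$ connect $J$. So the only nontrivial step via $t_4$ flips all of $J$, and it is available exactly when $J$ is constant.

Thus we may view a walk in the flip graph as a sequence of flips of single constant sets, each a link, the set owned by a counter, or $J$.

\stage{Step 3 (walks as counter updates)}
Along a walk from $\zero$, let each counter record the number of flips of its set from $0$ to $1$, minus the number from $1$ to $0$. Let $\nu$ record the same quantity for $J$. The \emph{value} of a chain is $\sum_j(-1)^{j+1}x_{s_j}$, which always lies in the range of its form. Link flips preserve it. Therefore the value equals the form evaluated at the counters, plus $\nu$ if the chain has type D.

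Place a token on position $j$ if $j$ is odd and $x_{s_j}=1$, or if $j$ is even and $x_{s_j}=0$. The number of tokens is the value plus $\lfloor L/2\rfloor$. A link flip is exactly a move of a token to an adjacent empty position. So link flips connect any two labelings of a chain that have the same value.

Changing a counter by $\pm1$ requires its positions in a given chain to be all empty, and then fills them, or to be all occupied, and then empties them. The tokens can be arranged in this way whenever the new number of tokens lies between $0$ and $L$. Hence any counter can be changed by $\pm1$, provided that all values remain in their ranges.

Finally, a chain can be made all ones by link flips exactly when its value is $1$ (odd $L$) or $0$ (even $L$).

\stage{Step 4 (connected implies blocked)}
Move $p$ from $\zero$ to $\gamma$ along a path of satisfying assignments. Then move $-p'$ along the same path. Throughout, $f(p)$ and $f(p')$ lie in $[-2,2]$, and all values stay in range. Raise $g$ to $1$. Every chain of type D now has value $1$, so we can make $J$ all ones and flip it. This sets $\nu=-1$.

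Return $p'$ and then $p$ to $\zero$ along the same path. During this phase the values of type D lie in $[-1,1]$. Finally raise $h$ to $1$. Now the chains of types A and D have value $1$, and those of types B and C have value $0$. Link flips lead to $\one$.

\stage{Step 5 (blocked implies connected)}
Consider a walk from $\zero$ to $\one$. At its end, $g=h=1$ and $g+h+\nu=1$, so $\nu=-1$. Hence at some moment $J$ is all ones and $\nu=0$. At that moment all forms of type D equal $1$. Since $g,h\in\{0,1\}$, this gives
\[
p=\varepsilon\gamma,\qquad p'=-\varepsilon\gamma,\qquad \varepsilon=g-h\in\{1,-1\}.
\]
Consider the trajectory of $(p,p')$ up to that moment. The constraints of types B and C are invariant under negating $(p,p')$, and we use no others. So we may assume that $\varepsilon=1$.

By type B, each of $p,p'$ always lies in $\{0,1\}^N\cup\{0,-1\}^N$. It cannot pass from one of these sets to the other without becoming $\zero$. Take the last time at which $p=\zero$ or $p'=\zero$. At all later times, $p$ and $-p'$ are nonzero Boolean vectors. Choosing $j$ with $p'_j=-1$ in type C gives $f(p)\le2$. Choosing $j$ with $p_j=1$ gives $f(-p')\le2$. So at all these times both $p$ and $-p'$ satisfy $\varphi$. The one that was last zero traces a path of satisfying assignments from $\zero$ to $\gamma$.
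\end{pf}

The sufficiency of linear codes in Theorem~\ref{T:two} also stops at two nodes.

\begin{corollary}[Linear codes can fail entirely]\label{C:lin}
For every $\ell\ge3$ there is an instance with $\cB=\cB_\ell$ and $\Rp>0$ in which every linear code, over any finite field, reveals the whole key to some admissible coalition.
\end{corollary}

\begin{pf}
Take the three-relay network on sources $1,\dots,8$ with
\begin{align*}
\cH_1&=\{\{1,2\},\{3,4\},\{5,6\}\},\\
\cH_2&=\{\{2,3\},\{4,5\},\{6,7\}\},\\
\cH_3&=\{\{1,3,5,7\},\{2,8\}\}.
\end{align*}
Let $c=(1,-1,1,-1,1,-1,1,1)$. Each source draws $X_s$ uniformly from $\mathbb Z_4$. The helper of $C$ sends $\sum_{s\in C}c_sX_s$, and the relays forward what they receive. Every terminal computes $Y=\sum_sc_sX_s\in\{0,1,2,3\}$. Adding $1$ to all sources preserves $X_\beta$ and adds $2$ to $Y$. So $\lfloor Y/2\rfloor$ is a uniform bit given $X_\beta$.

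Over a field, a vector orthogonal to the indicators of all eight sets has the form $\alpha c$ with $4\alpha=0$. Then $2\alpha=0$, so the vector is also orthogonal to $\one$. Hence $\one$ lies in the span of these indicators, each of which is adjacent to $\zero$. The $\ell$-replication has the stated properties by Lemmas~\ref{L:linear}, \ref{L:sum} and~\ref{L:rep}.
\end{pf}

\section{Perfect Secrecy against Many Eavesdropping Nodes}\label{sec:perfect}
The code of Theorem~\ref{T:char} is guaranteed to hide its bit only when all source bits agree. Perfect secrecy requires the eavesdropper to be uncertain at \emph{every} outcome. We now construct a PSPACE-hard family of networks on which this can be achieved whenever the pair is not blocked.

\begin{theorem}[Unbounded $\ell$, perfect secrecy]\label{T:perfect}
From a quantified Boolean formula $\Psi$ one can compute in polynomial time an integer $\ell$ and an instance $\cI$, with one terminal set and $\cB=\cB_\ell$, such that
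\begin{enumerate}
\item if $\Psi$ is true, then $\Rp(\cI)=\Rs(\cI)=0$;
\item if $\Psi$ is false, then $\Rp(\cI)>0$.
\end{enumerate}
Hence deciding whether $\Rp(\cI)>0$ is PSPACE-hard when $\ell$ is part of the input.
\end{theorem}

\begin{pf}
Deciding the truth of $\Psi=Q_1y_1\cdots Q_Ny_N\,\psi(y)$ is PSPACE-complete~\cite{SM73}. It is standard that $\psi$ may be taken in conjunctive normal form, or, by negation, in disjunctive normal form. We take the latter. Call a prefix $y\in\{0,1\}^{i-1}$ \emph{true} or \emph{false} according to the value of the formula that remains after substituting it.

We construct a pair $(T,\beta)$ that is blocked if $\Psi$ is true, and that has a key bit uniform given $X_\beta$ if $\Psi$ is false. The theorem then follows from Lemmas~\ref{L:hybrid}, \ref{L:sum} and~\ref{L:rep} with $\ell=|\beta|$.

\stage{Step 1 (the network)}
The sources are $o$, $d_1,\dots,d_{N+1}$, and $q_i^b,r_i^b$ for $1\le i\le N$ and $b\in\{0,1\}$. Let $D_i$ be the set of sources with subscript at least $i$. A \emph{rule} is a pair $(C,Z)$ of disjoint subsets of $D_1$. The rules of level $i\le N$ are, for $b\in\{0,1\}$,
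\begin{align*}
\mathrm{R1}_b:&\ \big(\{q_i^b,d_{i+1}\},\ \{q_i^{1-b}\}\cup (D_{i+1}\setminus\{d_{i+1}\})\big),\\
\mathrm{R2}_b:&\ \big(\{r_i^b,q_i^b\},\ D_{i+1}\big),\\
\mathrm{R3}:&\ \begin{cases}
(\{d_i,r_i^0,r_i^1\},\emptyset)&\text{if }Q_i=\forall,\\
(\{d_i,r_i^0\},\emptyset)\text{ and }(\{d_i,r_i^1\},\emptyset)&\text{if }Q_i=\exists.
\end{cases}
\end{align*}
Level $N+1$ has one rule for each term of $\psi$. It has $C=\{d_{N+1}\}$, and its set $Z$ consists of those $q_k^b$ for which setting $y_k=b$ falsifies a literal of the term.

For each rule $(C,Z)$, create a new path
\[
v'\to\rho'\to v\to\rho\to t.
\]
Add edges from $Z\cup\{o\}$ to $v'$, from $C$ to $v$, and from all sources outside $C$ to $t$. Create one more path $v_*\to\rho_*\to t_*$, with edges from all sources other than $d_1$ to $v_*$ and an edge from $d_1$ to $t_*$. The set $T$ consists of all nodes $t$ and $t_*$. The set $\beta$ consists of all nodes $\rho'$, $\rho$ and $\rho_*$.

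If a labeling is constant on $C$ and zero on $Z\cup\{o\}$, then $v$ is pure both before and after $C$ is flipped. So flipping $C$ is a step via $t$, which we call \emph{applying} the rule. Similarly, $e_{d_1}$ is adjacent to $\one$ via $t_*$.

\stage{Step 2 (true formulas)}

\begin{claim}\label{Cl:true}
Let $y\in\{0,1\}^{i-1}$ be true. If $x$ is zero on $D_i\cup\{o\}\cup\{q_k^{1-y_k}:k<i\}$, then $x\conn x+e_{d_i}$.
\end{claim}

\begin{pf}[Proof of Claim~\ref{Cl:true}]
We use downward induction on $i$. For $i=N+1$, apply the rule of a term that $y$ satisfies.

Let $i\le N$, and suppose that $(y,b)$ is true. Let $x'$ agree with $x$ except possibly at $d_i$ and $r_i^{1-b}$. Starting from $x'$, apply $\mathrm{R2}_b$, which sets $r_i^b$ and $q_i^b$ to $1$. By induction we can then set $d_{i+1}$ to $1$. Apply $\mathrm{R1}_b$, which resets $q_i^b$ and $d_{i+1}$. This shows that $x'\conn x'+e_{r_i^b}$.

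Starting from $x$, now apply a rule $\mathrm{R3}$ such that $(y,b)$ is true for each $r_i^b$ that it flips. Such a rule exists because $y$ is true. Then reset each of these $r_i^b$ by reversing the walk above. The result is $x+e_{d_i}$.
\end{pf}

If $\Psi$ is true, the claim gives $\zero\conn e_{d_1}\conn\one$, so the pair is blocked.

\stage{Step 3 (false formulas)}
All vector spaces below are finite and over $\F_2$. Let $y\in\{0,1\}^{i-1}$. A rule $(C,Z)$ is \emph{live for $y$} if its level is at least $i$ and $Z$ contains no $q_k^{y_k}$ with $k<i$. Given such a rule, a space $V$, and $u,a\in V^{D_i}$, write $u\sim a$ if
\[
u-a\ \text{ is zero on } Z\cap D_i\text{ and constant on }C.
\]
This is an equivalence relation, and $u+w\one_C\sim u$ for all $w\in V$.

\begin{claim}\label{Cl:false}
Let $y\in\{0,1\}^{i-1}$ be false. There are a space $V$, a linear map $\lambda:V\to\F_2$, and functions $\Phi:V^{D_i}\to\F_2$ and $\delta:V^{D_i}\to V$ such that
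\begin{enumerate}
\item[(a)] $\Phi(u)-\lambda(u_{d_i})$ does not depend on $u_{d_i}$;
\item[(b)] $\lambda(\delta(a))=1$ for all $a$;
\item[(c)] for every rule $(C,Z)$ live for $y$ and all $u\sim a$,
\[
\Phi(u+\delta(a)\one_C)=\Phi(u).
\]
\end{enumerate}
\end{claim}

\begin{pf}[Proof of Claim~\ref{Cl:false}]
We again use downward induction. For $i=N+1$, the assignment $y$ falsifies every term, so no rule is live. Take $V=\F_2$, $\lambda$ the identity, $\Phi(u)=u_{d_{N+1}}$ and $\delta=1$.

Let $i\le N$, and suppose that $(y,b)$ is false. Let $V,\lambda,\Phi,\delta$ be given by induction for $(y,b)$, and write $q=q_i^b$ and $r=r_i^b$. We keep two copies of this construction and let the coordinate $q$ select which copy is read. Put $W=V\oplus V\oplus\F_2$, with elements $w=(w^0,w^1,w')$, and let $\mu(w)=\lambda(w^0)+\lambda(w^1)$. For $u\in W^{D_i}$ and $\alpha\in\{0,1\}$, write $u^\alpha=(u_j^\alpha)_{j\in D_{i+1}}$. Define
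\begin{equation}\label{eq:theta}
\Theta(u)=\Phi\big(u^{\mu(u_q)}\big)+u'_q+\mu(u_r).
\end{equation}
Given $a\in W^{D_i}$, put
\[
\alpha=\mu(a_q),\qquad A=\Phi(a^\alpha),\qquad B=\Phi(a^{1-\alpha}),
\]
and define $\eta=\eta(a)\in W$ by
\[
\eta^\alpha=0,\qquad \eta^{1-\alpha}=\delta(a^{1-\alpha}),\qquad \eta'=1+A+B.
\]
Then $\mu(\eta)=1$. We show that
\begin{equation}\label{eq:inv}
\Theta(u+\eta\one_C)=\Theta(u)\qquad\text{whenever }u\sim a,
\end{equation}
for every rule live for $y$ other than the rules $\mathrm{R3}$ of level $i$. In the cases below, the names $\mathrm{R1}$ and $\mathrm{R2}$ refer to level $i$.

\emph{Case 1: $q\in Z$.} This includes $\mathrm{R1}_{1-b}$. Here $u_q=a_q$ and $q,r\notin C$. The selected copy is $\alpha$, and $\eta^\alpha=0$. So no term of~\eqref{eq:theta} changes.

\emph{Case 2: the level exceeds $i$ and $q\notin Z$.} The rule is live for $(y,b)$, and $q,r\notin C$. Copy $\alpha$ is not shifted. The value of $\Phi$ on copy $1-\alpha$ is unchanged by (c). So \eqref{eq:inv} holds whichever copy is selected.

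\emph{Case 3: $\mathrm{R2}_{1-b}$.} No argument of $\Theta$ changes.

\emph{Case 4: $\mathrm{R2}_b$.} Here $u=a$ on $D_{i+1}$, and the shift changes $\mu(u_q)$. The three terms of~\eqref{eq:theta} change by $A+B$, by $1+A+B$ and by $1$. These changes sum to zero.

\emph{Case 5: $\mathrm{R1}_b$.} For some $w\in W$ we have $u_q=a_q+w$ and $u_{d_{i+1}}=a_{d_{i+1}}+w$, and $u=a$ on the rest of $D_{i+1}$. Put $\sigma=\lambda(w^\alpha)$ and $\tau=\lambda(w^{1-\alpha})$. Then $\mu(u_q)=\alpha+\sigma+\tau$, and by (a),
\[
\Phi(u^\alpha)=A+\sigma,\qquad \Phi(u^{1-\alpha})=B+\tau.
\]
Checking the cases $\sigma=\tau$ and $\sigma\ne\tau$ gives
\[
\Phi\big(u^{\mu(u_q)}\big)=A+\tau+(\sigma+\tau)(A+B).
\]
The shift replaces $w$ by $w+\eta$, which fixes $\sigma$ and changes $\tau$. So the first term of~\eqref{eq:theta} changes by $1+A+B$. The second changes by the same amount, and the third is fixed. This proves~\eqref{eq:inv}.

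To finish, let $E=\{0,1\}$ if $Q_i=\exists$. If $Q_i=\forall$, let $E$ consist of one value $b$ for which $(y,b)$ is false. In both cases $(y,b)$ is false for all $b\in E$, and we obtain $W_b,\mu_b,\Theta_b,\eta_b$ as above. Fix $b_0\in E$. For the prefix $y$, take the space $\bigoplus_{b\in E}W_b$, the linear map $\mu_{b_0}$, the shift $(\eta_b)_{b\in E}$, and the function
\[
\mu_{b_0}(u_{d_i})+\sum_{b\in E}\Theta_b(u),
\]
where each object with subscript $b$ acts on the component $W_b$. Properties (a) and (b) are immediate. A rule $\mathrm{R3}$ of level $i$ changes the first term by $1$, and changes exactly one $\Theta_b$ by $1$. Every other live rule fixes $u_{d_i}$ and satisfies~\eqref{eq:inv}. This proves (c).
\end{pf}

Suppose now that $\Psi$ is false. Apply Claim~\ref{Cl:false} to the empty prefix, for which every rule is live.

\stage{Encoding}
Each source $s$ draws $X_s$ uniformly from $V$. Put
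\[
U=(X_j-X_o)_{j\in D_1},\qquad K=\lambda(X_o)+\Phi(U).
\]
All nodes of $\beta$ forward what they receive, and every source sends $X_s$ on all of its edges.

For the rule $(C,Z)$, node $v'$ sends $(U_j)_{j\in Z}$. Node $v$ then knows these values and the differences $U_j-U_{j'}=X_j-X_{j'}$ for $j,j'\in C$. So it knows the $\sim$-class of $U$, and can compute the subspace
\[
\Lambda=\operatorname{span}\{\delta(a):a\sim U\}\subseteq V.
\]
It sends the set $\{(X_j+w)_{j\in C}:w\in\Lambda\}$, listed in a fixed order of $V^C$.

Node $v_*$ sends $\Phi(U)-\lambda(U_{d_1})$. By (a), it can compute this value without $X_{d_1}$.

\stage{Decoding}
Terminal $t_*$ adds $\lambda(X_{d_1})$ to the bit that it receives, and obtains $K$.

The terminal of $(C,Z)$ picks any element of the set that it receives. It evaluates the formula for $K$ with this element in place of $(X_j)_{j\in C}$. Since $o\notin C$, this replaces $U$ by $U+w\one_C$ for some $w\in\Lambda$. Write $w$ as a sum of vectors $\delta(a)$ with $a\sim U$, and add them one at a time. Each addition preserves the $\sim$-class, and by (c) it preserves $\Phi$. So the terminal obtains $K$.

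\stage{Security Proof}
Consider the map on outcomes that adds $\delta(U)$ to every source, including $o$. It fixes $U$, so it is an involution and preserves the uniform distribution. It fixes the messages of $v_*$ and of each $v'$, as these are functions of $U$. It fixes the set sent by each $v$, because $\Lambda$ is a function of $U$ and contains $\delta(U)$. Thus it fixes $X_\beta$. By (b), it changes $K$. Hence $K$ is a uniform bit given $X_\beta$.

\stage{Key-Rate}
All messages range over finite sets, so one key bit is delivered at a finite blocklength, and the rate is positive.
\end{pf}

\begin{remark}[What remains open]
The condition of Theorem~\ref{T:char} is necessary for $\Rp>0$. It is also sufficient in the setting of Theorem~\ref{T:two} and on the networks of Theorem~\ref{T:perfect}. We do not know whether it is sufficient in general, nor do we know the complexity of deciding $\Rp>0$ for a fixed $\ell\ge3$. Lemma~\ref{L:hybrid} uses zero-error decoding, since hybrid outcomes may be very unlikely. Our converses therefore do not cover codes with a vanishing probability of error.
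\end{remark}

\end{document}
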